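# When Do Long Options Reduce Regret?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Options obviously make learning easier when they leave fewer choices than the primitive actions. It is less clear whether their length alone can reduce the regret of the best learner. We show that it can, and we determine by how much. Consider an average-reward MDP with $S$ states, $A$ actions and diameter $D$. Suppose it has up to $A$ options per state, which preserve the optimal gain, last at least $\tau$ steps on average and use each state–action pair at most $\kappa$ times on average. For horizons $T$ beyond a polynomial threshold, the minimax regret is $\widetilde\Theta\big(\sqrt{DSAT\min\{1,\kappa D/\tau\}}\big)$. The diameter of the induced semi-Markov decision process (SMDP) only affects a lower-order term. The improvement requires observing the steps inside the options: a learner that only sees the SMDP suffers $\Omega(\sqrt{DSAT})$, even with long and acyclic options.

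## 1 Introduction

Fruit and Lazaric (2017) gave the first regret analysis of learning with options (Sutton et al., 1999). Their bound grows with the diameter $D_{\mathcal O}$ of the induced SMDP and with the number of decisions. Comparing it with the bound for UCRL (Jaksch et al., 2010), they argued that long options can help without removing any state–action pair, provided that both the gain and the diameter are preserved. Fruit et al. (2017) used the inner structure of options to dispense with prior knowledge, and Drappo et al. (2023, 2024) made similar comparisons for finite horizons. These conclusions rest on ratios of upper bounds that are not minimax optimal. Meanwhile, the minimax regret with primitive actions has been shown to be $\widetilde\Theta(\sqrt{HSAT})$, where $H$ is the bias span (Zhang and Ji, 2019; Boone and Zhang, 2024), and Zamir et al. (2026) replaced $HT$ by a cumulative variance. Intra-option methods, which learn from the primitive steps inside options, have convergence guarantees (Wan et al., 2021; Saha et al., 2026). To our knowledge, they have not been shown to beat this regret rate.

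In this paper, we ask how long options must be before their length lowers the minimax regret. We introduce an algorithm (Sect. 3) whose leading regret term is $\widetilde O(\sqrt{HSA\,\mathbb E\Theta_T})$, where $\Theta_T$ counts *only the first $\lceil\kappa H\rceil$ steps of each option*, and we prove a matching lower bound (Sect. 4). Length therefore helps once it exceeds $\kappa H$, and the SMDP diameter need not be preserved. We then show that the reduction to SMDPs loses this improvement entirely (Sect. 5), and we revisit the grid of Fruit and Lazaric (Sect. 6).

The improvement comes from the cancellation of independent estimation errors along an option. This effect is known in combinatorial semi-bandits (Combes et al., 2015; Wagenmaker et al., 2021), where the learner can decide how often each arm is sampled. In an MDP, the sample sizes depend on the very transitions being estimated, and most of our work goes into removing that dependence.

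## 2 Preliminaries

**MDPs and options.** Let $M$ be a communicating MDP with at most $S$ states, at most $A$ actions per state and rewards in $[0,1]$. A state–action *pair* $e$ has state $s_e$, mean reward $\bar r_e$ and transition law $p_e$. Let $\rho^*$ and $h$ solve the optimality equation, so that
$$\delta_e:=\rho^*+h(s_e)-\bar r_e-p_eh\ge0 .$$
We assume $0\le h\le H$ with $H\ge1$. Any upper bound $D\ge1$ on the diameter can serve as $H$ (Bartlett and Tewari, 2009).

The options induce an SMDP $M_{\mathcal O}$ on the states where they start and end. As in Fruit and Lazaric (2017), some option is available wherever one can end, and $M_{\mathcal O}$ is communicating. It has $J$ state–option pairs, optimal gain $\rho^*_{\mathcal O}$ and diameter $D_{\mathcal O}$, measured in primitive steps. We write $\varepsilon=\rho^*-\rho^*_{\mathcal O}\ge0$.

Executing the state–option pair $j$ from its state $s_j$ produces a *path* $\omega$, made of $|\omega|\ge1$ pairs and an end state. We denote by $\mathbb E_j$ the expectation over this path and by $p_j$ the law of the end state. Let $\bar\tau_j=\mathbb E_j|\omega|$ and $\tau_{\min}=\min_j\bar\tau_j$. An option may depend on the history since its initiation.

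**Assumption 1.** There is $\kappa\ge1$ such that, given any past of an execution, the expected number of further plays of any pair in that execution is at most $\kappa$.

Every finite set of almost surely terminating Markov options satisfies this for some $\kappa$. Markov options with bounded holding times contain no cycle, so they satisfy it with $\kappa=1$. In all cases, the expected remaining duration of an execution is at most $L=\lceil\kappa SA\rceil$.

**Flows.** A *flow* is a vector $x\in\mathbb R_+^J$ such that
$$\sum_jx_j\bar\tau_j=1,\qquad \sum_{j:s_j=s}x_j=\sum_jx_jp_j(s)\quad\text{for all }s .$$
For a function $F$ of the path, let $x[F]=\sum_jx_j\mathbb E_jF$. A vector $f$ indexed by pairs is identified with its sum along the path. Thus $x[f]$ is the average of $f$ under a probability distribution on pairs.

A finite communicating SMDP has a solution to its optimality equation (Puterman, 1994; Fruit and Lazaric, 2017, App. A). It follows that $\max_xx[F]$ is the optimal gain for the reward $F$. In particular,
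$$\Gamma(x):=x[\delta]-\varepsilon=\rho^*_{\mathcal O}-x[\bar r]\in[0,1],\qquad\min_x\Gamma(x)=0 .$$

**Learning with options.** The learner executes options without interrupting them and observes every primitive transition and reward. It knows $T$, $H$, $\kappa$ and the sets of state–action and state–option pairs. Its regret after $T$ primitive steps is $\Delta(T)=T\rho^*-\sum_{t\le T}r_t$.

**Definition 1.** Let $b=\lceil\kappa H\rceil$ and $\chi(\omega)=\min\{|\omega|,b\}$. The *effective time* $\Theta_T$ is the number of steps $t\le T$ that are among the first $b$ steps of their execution.

If $N(T)$ options are started by time $T$, then $N(T)\le\Theta_T\le\min\{T,bN(T)\}$.

For an accuracy parameter $\eta\in(0,1]$, the symbol $\mathsf P$ denotes a quantity bounded by a fixed polynomial in $S,A,J,\kappa,H,D_{\mathcal O},1/\eta$ and $\log T$. The symbol $C$ denotes a universal constant. Both may change from line to line.

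## 3 Pilot-UCRL

The algorithm (Fig. 1) uses the constants
$$\Lambda=\lceil4\log_2(8TJLH)\rceil,\quad\alpha=512,\quad K=\lceil\max\{\alpha,\,4HL\Lambda,\,70/\eta\}\rceil,\quad\lambda=1/K,$$
and a parameter $\gamma\in(0,\lambda/S]$ tuned by doubling. It has two components.

**The inner learner.** For a known function $F$ of the path, $\mathrm{Opt}(F)$ is a variant of UCRL on $M_{\mathcal O}$ with reward $F$, defined in App. A. When $F$ is nearly nonpositive and its optimal gain is nearly zero, its regret has no $\sqrt T$ term. We write $a^\pm=\max\{\pm a,0\}$.

**Lemma 1.** *Let $|F(\omega)|\le c|\omega|$ and $g=\max_xx[F]$. Run $\mathrm{Opt}(F)$ from any state of $M_{\mathcal O}$ for $\nu\le T$ executions, where $\nu$ is a stopping time. Then*
$$\mathbb E\sum_{i\le\nu}\big(g|\omega_i|-F(\omega_i)\big)\le\lambda\,\mathbb E\sum_{i\le\nu}\big(F^+(\omega_i)+g^-|\omega_i|\big)+c\,\mathsf P .$$

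**Estimation.** For sample sizes $m=(m_e)$, define
$$w_e(m)=\frac{4H\Lambda}{1+\gamma m_e},\qquad\beta_e=\gamma H+w_e(m),\qquad W_m=\gamma\chi+w(m),$$
where $W_m$ is a function of the path. Given $m_e$ samples of each pair, let $\hat r_e$ and $\hat p_e$ be the empirical estimates. If $m_e=0$, take zero reward and a self-loop. Minimize $\hat\rho\in[0,1]$ over $\hat h$ with values in $[0,H]$, subject to
$$\hat f_e:=\hat r_e+\hat p_e\hat h-\hat h(s_e)-\hat\rho\le\beta_e\quad\text{for all }e.\tag{1}$$
This linear program is feasible, with $\hat\rho=1$ and $\hat h=0$. Its output $\hat f$ is a shaped reward in the sense of Ng et al. (1999), and $|\hat f_e|\le2H$. We call the output *accurate* if $\hat\rho\le\rho^*$ and every flow $x$ satisfies
$$\big|x[\hat f]+x[\delta]-(\rho^*-\hat\rho)\big|\le26\,x[W_m]+8\lambda\,x[\delta].\tag{2}$$

**Lemma 2.** *If $m$ is fixed and the samples are independent, the output is accurate with probability at least $1-6JL^2e^{-\Lambda}$. For $m=0$ it is always accurate.*

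Lemma 2 needs $m$ to be chosen before the samples are seen. Each phase therefore runs the same experiment twice. The first half is a pilot that only fixes $m$, and the second half supplies the samples.

> **A run with parameter $\gamma$.** Let $s_0$ be the current state. Set $m=0$ and compute $\hat f$ from (1).
>
> **For** phases $\ell=0,1,\dots,\lfloor\log_2T\rfloor$ **do**
> 1. *Pilot.* Play $\Lambda$ blocks of $4K$ episodes. Let $m'_e$ be the smallest number of plays of $e$ in one of these blocks.
> 2. *Sampling.* Play $\Lambda$ more blocks of $4K$ episodes.
> 3. *Update.* Set $m=m'$ and compute $\hat f$ from the first $m'_e$ plays of each $e$ in step 2. If samples are missing, use $m=0$ instead.
>
> **An episode of phase $\ell$** starts in $s_0$, with counts $n_e=0$ of the plays of each pair.
> - *Exploration.* Repeat the following stage until at least $2^\ell$ steps have elapsed. Set $n^0=n$ and run a fresh copy of $\mathrm{Opt}(\hat f+2\alpha W_{Kn^0})$. End the stage after the first execution at whose end $n_e>2n^0_e$ for some $e$, or the episode has lasted at least $2^\ell$ steps.
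> - *Return.* If the state is not $s_0$, run a fresh copy of $\mathrm{Opt}(\mathbb 1\{\omega\text{ ends in }s_0\})$ until an execution ends in $s_0$.
>
> **Doubling.** For $i=0,1,\dots$, start a new run with $\gamma_i=\min\{\lambda/S,\ \Lambda^2\sqrt{HSA\,2^{-i}}\}$. Abandon it after the execution in which its own effective time reaches $2^i$. Stop at time $T$.

*Figure 1: Pilot-UCRL.*

## 4 Regret Analysis

**Theorem 1.** *Under Assumption 1, for every $\eta\in(0,1]$ and every initial state of $M_{\mathcal O}$, Pilot-UCRL satisfies*
$$\mathbb E\,\Delta(T)\le C\Lambda^2\sqrt{HSA\;\mathbb E\,\Theta_T}+(1+\eta)\,\varepsilon T+\mathsf P .$$
*In particular, if the options preserve the gain, then*
$$\mathbb E\,\Delta(T)\le C\Lambda^2\sqrt{HSAT\min\{1,\kappa H/\tau_{\min}\}}+\mathsf P .$$

*Proof.* The proof is in App. B. It tracks how well the sample sizes cover the near-optimal flows, as in analyses of contextual bandits (Agarwal et al., 2014; Simchi-Levi and Xu, 2022). Optimism gives good coverage for the random counts of one episode. Convexity transfers this to the pilot sizes, and exchangeability shows that the second half delivers them.

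*The bound.* The leading term does not contain $D_{\mathcal O}$, and it depends on the number of options only logarithmically. Up to logarithms, it never exceeds the primitive rate $\sqrt{HSAT}$. For Markov options with holding times at most $T_{\max}$, it is $\widetilde O(H\sqrt{SA\,n})$, where $n$ is the expected number of decisions. With $A$ options in every state, the corresponding bound of Fruit and Lazaric (2017) is $\widetilde O\big((D_{\mathcal O}\sqrt S+T_{\max})\sqrt{SA\,n}\big)$. The additive term $\mathsf P$ is large, and we have not optimized it.

For the lower bounds, let $\mathcal C(S,A,D,\kappa,\tau)$ be the class of MDPs with options such that:

- the MDP has at most $S$ states, at most $A$ actions per state and diameter at most $D$;
- there are at most $A$ options per state, all Markov, and they satisfy Assumption 1;
- $\varepsilon=0$, $\tau_{\min}\ge\tau$ and $D_{\mathcal O}\le\kappa S^2$.

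We consider parameters in the range
$$S\ge2,\quad A\ge4,\quad\kappa,\tau\ge1,\quad D\ge11\lceil\log_2S\rceil,\quad S\ge8(D+\tau/\kappa).\tag{3}$$

**Theorem 2.** *Assume (3) and $T\ge DSA$. Every learner, even one that may also take primitive actions, suffers on some member of $\mathcal C(S,A,D,\kappa,\tau)$*
$$\mathbb E\,\Delta(T)=\Omega\Big(\sqrt{DSAT\min\{1,\kappa D/\tau\}}\Big).$$

*Proof.* The construction (App. C) is a ring of about $\tau/(\kappa D)$ layers. Crossing a layer flips a coin worth order $D$ in reward. One option flips a slightly better coin in every layer.

*The bound.* Options shorter than $\kappa D$ give no improvement in the worst case. Loops give none either, since repeating an option multiplies $\tau$ and $\kappa$ by the same factor.

## 5 Regret With and Without Intra-Option Feedback

Taking $H=D$ in Theorem 1 and combining it with Theorem 2 answers our question.

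**Corollary 1.** *Assume (3), and let $T$ exceed a fixed polynomial in $S$, $A$ and $\kappa$. The minimax expected regret over $\mathcal C(S,A,D,\kappa,\tau)$ is*
$$\widetilde\Theta\Big(\sqrt{DSAT\min\{1,\kappa D/\tau\}}\Big).$$

The class allows $SA$ state–option pairs, so the improvement does not come from a smaller number of choices. We now show that it is invisible at the level of $M_{\mathcal O}$. An *SMDP learner* executes options and observes only their end state, total reward and holding time.

**Theorem 3.** *Assume (3) with $\kappa=1$, and let $T\ge(D+\tau)^2DSA$. Every SMDP learner suffers $\mathbb E\,\Delta(T)=\Omega(\sqrt{DSAT})$ on some member of $\mathcal C(S,A,D,1,\tau)$.*

*Proof.* In the construction (App. C), each option flips one coin of its own and many fair coins shared with the others. The total reward hides the informative coin among the shared ones.

For acyclic options with $\tau\ge D$, intra-option feedback thus lowers the minimax regret by a factor $\widetilde\Omega(\sqrt{\tau/D})$. Low variance does not explain this. On these instances, the cumulative variance of $h$ along the options is of order $DT$, so a bound of the form $\sqrt{SA\,\mathrm{Var}}$ (Zamir et al., 2026) is still of order $\sqrt{DSAT}$.

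## 6 Illustrative Example

Fruit and Lazaric (2017) study a $q\times q$ grid with a target in a corner. The target pays reward $1$ and restarts the agent uniformly elsewhere. Here $\rho^*\le1/q$ and, up to a constant, $h(s)=-\rho^*\,\mathrm{dist}(s,\text{target})$. Hence $H=2$ is valid.

Their options move in a straight line and stop at walls, so $\kappa=1$ and $\varepsilon=0$. With a random length, these options nearly preserve the diameter. With a fixed length, they enlarge it so much that the sufficient condition of that paper fails. Theorem 1 gives the same leading term $\widetilde O(\sqrt{SA\,\mathbb EN(T)})$ for both designs. The grid is almost deterministic, so it illustrates the bound but does not give a separation.

## 7 Conclusions

We showed that each execution of an option is charged for at most $\lceil\kappa H\rceil$ steps in the leading term of the regret, and that the resulting rate is minimax optimal up to logarithms. Reaching it requires the primitive transitions, so MDPs with options are polynomially easier than the SMDPs they induce. Our guarantees hold in expectation and assume known bounds $H$ and $\kappa$. Removing this knowledge and finding the optimal lower-order term remain open.

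## A The Inner Learner (Lemma 1)

The algorithm follows Jaksch et al. (2010) and Fruit and Lazaric (2017). The self-bounding of the variance is familiar from stochastic shortest paths (Rosenberg et al., 2020). By rescaling, assume $c=1$.

Let $L'=2L\Lambda$. Markov's inequality, applied every $2L$ steps, gives $\mathbb P_j(|\omega|>L')\le2^{-\Lambda}$. Hence
$$\mathbb E_j(|\omega|-L')^+\le L2^{-\Lambda}\le1/T.\tag{4}$$

**Step 1: Definition of $\mathrm{Opt}(F)$.** Consider the statistics $F^+$, $F^-$, $|\omega|$ and the indicators of the end states. Each lies in $[0,|\omega|]$. For a state–option pair executed $k\ge1$ times, let $z$ be the mean of a statistic and let $\hat z$ be its empirical mean after truncation at $L'$. Put $B=2L'\Lambda$.

A vector of means $(\tilde F_+,\tilde F_-,\tilde\tau,\tilde p)$ is *plausible* if:

- $\tilde p$ is a distribution, $\tilde F_\pm\ge0$, $\tilde F_++\tilde F_-\le\tilde\tau$ and $1\le\tilde\tau\le L$;
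- each coordinate $\tilde z$ satisfies $|\sqrt{\tilde z}-\sqrt{\hat z}|\le2\sqrt{B/k}$.

For a state–option pair not yet executed, drop the second condition and set $k=1$. Write $\tilde F=\tilde F_+-\tilde F_-$.

An epoch begins initially and whenever the count of some $j$ reaches a power of two, including $1$. The learner then solves
$$V(s)=\max_{j:s_j=s}\ \max_{\text{plausible}}\ \{\tilde F-\tilde g\tilde\tau+\tilde pV\}$$
for $(\tilde g,V)$ and acts greedily. If there is no solution, it acts arbitrarily.

**Step 2: Confidence regions.** By Bernstein's inequality and (4), with probability at least $1-2(S+3)JTe^{-\Lambda}$ we always have $|\hat z-z|\le\sqrt{Bz/k}+B/k$. This implies that the true means are plausible. Epochs in which they are not contribute at most $2LT$ times the failure probability, which is $\mathsf P$.

Consider any other epoch. Every plausible value satisfies
$$|\tilde z-z|\le8\sqrt{Bz/k}+16B/k.\tag{5}$$
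The plausible sets are polytopes containing the truth. Their vertices therefore define a finite communicating SMDP, so $(\tilde g,V)$ exists and $|\tilde g|\le1$. For every $j$,
$$p_jV-V(s_j)\le\tilde g\bar\tau_j-\mathbb E_jF\le2\bar\tau_j.\tag{6}$$
Summing against a flow gives $\tilde g\ge g$. Summing along a fastest route between two states shows that $V$ has span at most $R:=2\max\{1,D_{\mathcal O}\}$. Normalize it so that $0\le V\le R$.

**Step 3: One execution.** Let $j$ be the greedy choice in state $s$. Define
$$u=\tilde g\bar\tau_j-\mathbb E_jF,\qquad y=\mathbb E_j|F|+|\tilde g|\bar\tau_j,\qquad a=p_jV-V(s),\qquad a_2=p_j(V^2)-V(s)^2,$$
and $v=\sum_{s'}p_j(s')(V(s')-V(s))^2$. Let $\lambda_0=\lambda/16$ and $B_1=128SBR/\lambda_0$. The optimality equation, (5), Cauchy–Schwarz and the AM–GM inequality give
$$u-a=(\tilde F-\mathbb E_jF)-\tilde g(\tilde\tau-\bar\tau_j)+(\tilde p-p_j)\big(V-V(s)\big)\le\lambda_0y+\frac{\lambda_0}Rv+\frac{B_1}k .$$
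We have $u-a\ge0$ by (6), and $|u|\le y$. Hence
$$v=a_2-2V(s)a\le a_2+2R(u-a+y).$$
Substitute this and set $\Phi=V+\frac{\lambda_0}{(1-2\lambda_0)R}V^2$, which takes values in $[0,2R]$. We obtain
$$u-4\lambda_0y\le p_j\Phi-\Phi(s)+2B_1/k .$$
The left side is nondecreasing in $\tilde g$, so we may replace $\tilde g$ by $g$. Using $|F|=2F^+-F$ and $|g|=g+2g^-$, and dividing by $1-4\lambda_0$, gives
$$g\bar\tau_j-\mathbb E_jF\le\lambda\big(\mathbb E_jF^++g^-\bar\tau_j\big)+\frac{p_j\Phi-\Phi(s)}{1-4\lambda_0}+\frac{4B_1}k .$$

**Step 4: Summation.** In expectation, the terms in $\Phi$ telescope within each epoch, and there are at most $J\Lambda$ epochs. The $i$-th execution of $j$ has $k\ge i/2$, so the sum of $1/k$ over all executions is at most $J\Lambda$. This proves the lemma. ∎

## B Analysis of Pilot-UCRL (Theorem 1)

### B.1 Estimation error (Lemma 2)

For a function $u$ on states, let $\partial_eu=p_eu-u(s_e)$ and
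$$v_e(u)=\sum_{s'}p_e(s')\big(u(s')-u(s_e)\big)^2=\partial_e(u^2)-2u(s_e)\,\partial_eu.\tag{7}$$
The expected sum of $\partial u$ along an execution of $j$ is $p_ju-u(s_j)$. Thus $x[\partial u]=0$ for every flow $x$.

Let $\sigma_e^2\le H^2$ be the variance of $r+h(s')$ at $e$. Define
$$\psi=\hat h-h,\qquad\xi_e=\hat r_e-\bar r_e+(\hat p_e-p_e)h,\qquad\zeta_e=(\hat p_e-p_e)\psi .$$
Then
$$\hat f_e+\delta_e-(\rho^*-\hat\rho)=\xi_e+\zeta_e+\partial_e\psi.\tag{8}$$

Call $e$ *frequent* if $\gamma m_e\ge1$. In that case $\Lambda/m_e\le\gamma w_e/(2H)$. For all other pairs, $|\xi_e|$ and $|\zeta_e|$ are at most $2H\le w_e$.

Split each path into its *head*, the first $\chi(\omega)$ steps, and its *tail*. Let $\mu^{\rm hd}_j(e)$ and $\mu^{\rm tl}_j(e)$ be the expected numbers of plays of $e$ in the two parts, and let $\pi_j=\mathbb P_j(|\omega|>b)$. Assumption 1 and the choice of $b$ give
$$\mu^{\rm tl}_j(e)\le\kappa\pi_j,\qquad\kappa H\pi_j\le\mathbb E_j\chi.\tag{9}$$

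We apply at most $SA+J+S^2A$ concentration inequalities below, each failing with probability at most $2e^{-\Lambda}$. None is needed when $m=0$.

**Step 1: Heads.** For frequent $e$, Bernstein's inequality gives $|\xi_e|\le\sqrt{2\sigma_e^2\Lambda/m_e}+4H\Lambda/(3m_e)$. Hence every pair satisfies
$$|\xi_e|\le\gamma\sigma_e^2/H+w_e\le\beta_e.\tag{10}$$
So $(\rho^*,h)$ is feasible in (1), and $\hat\rho\le\rho^*$.

Take $u=H-h$. Then $\partial_eu=\delta_e+\bar r_e-\rho^*\ge-1$, and (7) gives $v_e(h)\le\partial_e(u^2)+2H$. The head ends at the end of the path except with probability $\pi_j$, so
$$\sum_e\mu^{\rm hd}_j(e)\,v_e(h)\le p_j(u^2)-u(s_j)^2+H^2\pi_j+2H\,\mathbb E_j\chi .$$
Sum this against a flow, and use (9) and $\sigma_e^2\le\frac12+2v_e(h)$:
$$\sum_jx_j\sum_e\mu^{\rm hd}_j(e)\,\sigma_e^2\le7H\,x[\chi].\tag{11}$$

**Step 2: Tails.** Here we use independence across pairs. Fix $j$, and let all sums range over frequent pairs. Hoeffding's inequality and (9) give
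$$\begin{aligned}\Big|\sum_e\mu^{\rm tl}_j(e)\xi_e\Big|&\le H\sqrt{2\Lambda\sum_e\frac{\mu^{\rm tl}_j(e)^2}{m_e}}\le\sqrt{\gamma\kappa H\pi_j\sum_e\mu^{\rm tl}_j(e)w_e}\\&\le\gamma\,\mathbb E_j\chi+\sum_e\mu^{\rm tl}_j(e)w_e .\end{aligned}$$
Together with (10), (11) and the bound for the remaining pairs, this yields, for all flows simultaneously,
$$|x[\xi]|\le8\gamma\,x[\chi]+x[w]\le8\,x[W_m].\tag{12}$$

**Step 3: The error in the bias.** For frequent $e$ and every $s'$, Bernstein's inequality gives
$$|\hat p_e(s')-p_e(s')|\le\sqrt{2p_e(s')\Lambda/m_e}+\Lambda/m_e .$$
By Cauchy–Schwarz, $|\zeta_e|\le\sqrt{2Sv_e(\psi)\Lambda/m_e}+2HS\Lambda/m_e$. Since $S\gamma\le\lambda$, every pair satisfies
$$|\zeta_e|\le\lambda v_e(\psi)/H+w_e .$$
By (7), $|\psi|\le H$ and $x[\partial\psi]=x[\partial(\psi^2)]=0$, we have
$$x[v(\psi)]\le2H\,x[|\partial\psi|]=4H\,x[(\partial\psi)^+].$$
By (1), (8), (10) and $\hat\rho\le\rho^*$, we have $(\partial_e\psi)^+\le2\beta_e+\delta_e+|\zeta_e|$. Therefore
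$$x[|\zeta|]\le4\lambda\big(2x[\beta]+x[\delta]+x[|\zeta|]\big)+x[w].$$
Finally, $x[\chi]\ge1/L$ and $\lambda H\le1/L$ imply
$$\lambda\,x[\beta]\le x[W_m].\tag{13}$$
It follows that $x[|\zeta|]\le18\,x[W_m]+8\lambda\,x[\delta]$. With (8) and (12), this proves (2). ∎

### B.2 One episode

For the analysis, let each run continue through all its phases. A return that has already taken $T$ executions is completed by the fastest policy to $s_0$. Neither convention changes the actual trajectory up to time $T$. Given the past at the start of a phase, its episodes are i.i.d.

We measure the coverage of a vector $m\ge0$ by
$$\phi(m)=\max_x\big\{\alpha\,x[W_m]-\Gamma(x)\big\}.$$
This function is convex and nonincreasing in each coordinate, and $0\le\phi\le\alpha(1+4H\Lambda)$.

Consider an episode of phase $\ell$. Let $n$ be the counts at the end of its exploration, $\vartheta$ the expected effective time of the exploration, and $\bar t$ the expected duration of the whole episode. The episode starts and ends in $s_0$. Hence its expected state–option counts, divided by $\bar t$, form a flow $\bar x$.

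**Lemma 3.** *We have $2^\ell\le\bar t\le2^\ell+\mathsf P$. If the input $(m,\hat f)$ of the phase is accurate, then*
$$2\,\mathbb E\phi(Kn)+\tfrac12\Gamma(\bar x)\le\tfrac14\phi(m)+25\lambda\varepsilon+2^{-\ell}U,\qquad U=C\gamma\vartheta+\frac{CHSA\Lambda^2}{\gamma K}+\mathsf P .$$

*Proof.* **Step 1: Duration.** The expected length $t_0$ of the exploration lies in $[2^\ell,2^\ell+L]$. The reward used in the return has optimal gain at least $1/(L+D_{\mathcal O})$, and it is collected at most once. By Lemma 1, the return takes expected time at most $(L+D_{\mathcal O})(2+\mathsf P)+D_{\mathcal O}$.

**Step 2: Bonuses.** Every stage but the last doubles some $n_e+1$, so there are at most $SA\Lambda$ stages. By (4), the last executions of the stages have expected total length at most $SA\Lambda L'+1$.

If the $i$-th play of $e$ occurs in any other execution, then $i\le2n^0_e$ and $i\le T$. Thus $w_e(Kn^0)\le8H\Lambda/(\gamma Ki)$. The expected sum $U_0$ of the bonuses $2\alpha W_{Kn^0}$ over the exploration therefore satisfies
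$$U_0\le2\alpha\gamma\vartheta+\frac{16\alpha HSA\Lambda^2}{\gamma K}+\mathsf P .$$

**Step 3: Optimism.** Put $\theta=\rho^*-\hat\rho-\varepsilon\ge-\varepsilon$ and $Y=26\phi(m)/\alpha+8\lambda\varepsilon$. By definition, $x[W_m]\le(\phi(m)+\Gamma(x))/\alpha$. Hence (2) gives
$$\big|x[\hat f]+\Gamma(x)-\theta\big|\le Y+\tfrac{34}\alpha\Gamma(x).\tag{14}$$
The optimal gain $g$ in any stage thus satisfies
$$g\ge\theta-Y+\max_x\big\{2\alpha\,x[W_{Kn^0}]-2\Gamma(x)\big\}\ge\theta-Y+2\phi(Kn).$$
In particular, $g^-\le\varepsilon+Y$. By (1), the reward $F$ of the stage satisfies $F^+\le\beta+2\alpha W_{Kn^0}$.

Apply Lemma 1 to each stage, conditionally on its start. With sums over the steps of the exploration, we get
$$(\theta-Y)t_0+2^{\ell+1}\,\mathbb E\phi(Kn)\le\mathbb E\sum_t\big(\hat f_{e_t}+\lambda\beta_{e_t}\big)+\lambda(\varepsilon+Y)t_0+2U_0+\mathsf P .$$
By Step 1, we may replace $t_0$ and $2^\ell$ by $\bar t$, and extend the sum to the whole episode, at a cost of $\mathsf P$. Dividing by $\bar t$ gives
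$$\theta-Y+2\,\mathbb E\phi(Kn)\le\bar x[\hat f]+\lambda\bar x[\beta]+\lambda(\varepsilon+Y)+2^{-\ell}(2U_0+\mathsf P).$$
Now apply (13) and (14) to $\bar x$:
$$2\,\mathbb E\phi(Kn)+\big(1-\tfrac{35}\alpha\big)\Gamma(\bar x)\le3Y+\tfrac1\alpha\phi(m)+\lambda\varepsilon+2^{-\ell}(2U_0+\mathsf P).$$
The claim follows because $35/\alpha\le\frac12$ and $79/\alpha\le\frac14$. ∎

### B.3 The pilot

**Lemma 4.** *Condition on the past at the start of a phase. With probability at least $1-(2L\Lambda+6JL^2)2^{-\Lambda}$, no sample is missing, the output is accurate, and $\phi(m')\le2\,\mathbb E\phi(Kn)$.*

*Proof.* Let $q_e$ be the smallest integer $q\ge0$ with $\mathbb P(n_e>q)\le1/(2SA)$. The event $G=\{n_e\le q_e\text{ for all }e\}$ has probability at least $\frac12$.

Suppose $q_e\ge1$. Then $\min\{n_e,q_e\}/q_e$ lies in $[0,1]$ and has mean at least $1/(2SA)$. By the multiplicative Chernoff bound, except with probability $e^{-K/(4SA)}\le e^{-\Lambda}$, a block plays $e$ at least
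$$2K\,\mathbb E\min\{n_e,q_e\}\ge K\,\mathbb E[n_e\mid G]$$
times. If $q_e=0$, this holds trivially.

A union bound over pairs and pilot blocks gives $m'\ge K\,\mathbb E[n\mid G]$. Since $\phi$ is nonincreasing, convex and nonnegative,
$$\phi(m')\le\mathbb E[\phi(Kn)\mid G]\le2\,\mathbb E\phi(Kn).$$

If samples of $e$ are missing, then every sampling block played $e$ strictly less often than every pilot block. The $2\Lambda$ blocks are i.i.d., so this has probability at most $\binom{2\Lambda}{\Lambda}^{-1}\le2^{-\Lambda}$.

Finally, generate the sampling half from independent i.i.d. lists of outcomes, one per pair, where the $i$-th play of $e$ reads the $i$-th entry of its list. These lists are independent of $m'$, so Lemma 2 applies to their first $m'_e$ entries. When no sample is missing, these are the entries that the algorithm uses. ∎

### B.4 Computing the final bound

**Step 1: One run.** Fix a run, stopped after $T'\le T$ steps, where $T'$ is a stopping time. Let $\Theta'$ be its effective time. Call a phase *successful* if the event of Lemma 4 occurs. There are at most $\Lambda$ phases and $0\le\delta_e\le2H$. The steps that follow an unsuccessful phase therefore contribute at most $\mathsf P$ to $\mathbb E\sum_{t\le T'}\delta_{e_t}$.

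Suppose all phases before $\ell$ are successful. Let $\phi_\ell$ be the coverage of the input of phase $\ell$, and index the quantities of Lemma 3 by $\ell$. Lemmas 3 and 4 give
$$\phi_{i+1}\le\tfrac14\phi_i+25\lambda\varepsilon+2^{-i}U_i\qquad(i<\ell).$$
Unrolling this and applying Lemma 3 once more yields
$$2^\ell\,\Gamma(\bar x_\ell)\le68\lambda\varepsilon\,2^\ell+2\sum_{i\le\ell}2^{i-\ell}U_i+\mathsf P .$$
The expected sum of $\delta$ over a complete episode of this phase is $\bar t_\ell(\varepsilon+\Gamma(\bar x_\ell))$.

Let $k_\ell$ be the number of episodes of phase $\ell$ started by time $T'$, set to zero if an earlier phase failed. The sequence $k_\ell$ is nonincreasing, and $\sum_\ell k_\ell\le8K\Lambda^2$. Whether an episode is counted is determined before it starts. Since $\delta\ge0$, we may charge every counted episode in full:
$$\mathbb E\sum_{t\le T'}\delta_{e_t}\le(1+68\lambda)\,\varepsilon\,\mathbb E\sum_\ell k_\ell2^\ell+4\,\mathbb E\sum_\ell k_\ell U_\ell+\mathsf P .$$

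Only the last episode can be incomplete. Its phase $\ell^*$ satisfies $2^{\ell^*}\le1+\lambda T'$, because the preceding phase, if any, was completed. Hence
$$\sum_\ell k_\ell2^\ell\le(1+\lambda)T'+1,\qquad\mathbb E\sum_\ell k_\ell\vartheta_\ell\le\mathbb E\Theta'+\lambda\,\mathbb ET'+b+1 .$$
Each execution has expected length at most $L$ and adds at least one to $\Theta'$, so $\lambda\,\mathbb ET'\le\mathbb E\Theta'$. Also $(1+68\lambda)(1+\lambda)\le1+\eta$. We conclude that
$$\mathbb E\sum_{t\le T'}\delta_{e_t}\le(1+\eta)\,\varepsilon\,\mathbb ET'+C\gamma\,\mathbb E\Theta'+\frac{CHSA\Lambda^4}\gamma+\mathsf P.\tag{15}$$

**Step 2: Doubling.** Apply (15) conditionally on the start of each run. Run $i$ has $\Theta'\le2^i+b$, so its last three terms total at most $C\Lambda^2\sqrt{HSA\,2^i}+\mathsf P$. It is started only if $2^i\le2\Theta_T$.

Sum the geometric series and apply Jensen's inequality. The first claim of Theorem 1 follows from $\mathbb E\Delta(T)\le\mathbb E\sum_{t\le T}\delta_{e_t}+H$.

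For the second claim, use $\Theta_T\le\min\{T,2\kappa HN(T)\}$. Wald's identity gives $\tau_{\min}\mathbb EN(T)\le T+L$, which completes the proof. ∎

## C The Lower Bounds (Theorems 2 and 3)

The notation introduced here is local to this appendix. The testing argument is the usual one for bandits, as adapted to MDPs by Jaksch et al. (2010).

### C.1 The construction

Let $l=\lfloor D/11\rfloor$ and $m=\lceil\tau/(\kappa l)\rceil$. By (3), $l\ge\log_2S$ and $ml\le S/8$. Let $k$ be a power of two with $2\le k\le S/4$, chosen below.

**The MDP.** It has $m$ layers, indexed modulo $m$. Each layer contains a deterministic binary tree with $k$ leaves, a good corridor and a bad corridor. Each corridor is a path of $l$ states leading to the root of the next layer. Steps from good corridor states pay $1$, and all other rewards are zero.

Each leaf $u$ has $A-1$ actions, called *coins* and labelled $(u,a)$. A coin leads to the start of the good corridor with probability $\frac12$, or $\frac12+\epsilon$ if it is biased, where $\epsilon\le\frac16$. Otherwise it leads to the start of the bad corridor. Crossing a layer takes $z=\log_2k+1+l\in[l,2l]$ steps.

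The root of layer $i$ also has two *shortcuts*, to the roots of layers $2i$ and $2i+1$. They connect any two roots within $\lceil\log_2m\rceil\le l$ steps. Any state of a layer can be visited in one crossing with probability at least $\frac13$. So the diameter is at most $z+3(l+z)\le D$.

**The options.** They start at the leaves of layer $0$, one of which is the initial state. At leaf $u$ there are $A$ Markov options:

- For $a\le A-1$, option $(u,a)$ flips coin $(u,a)$ in every layer. On each return to leaf $u$ of layer $0$, it terminates with probability $1/\kappa$.
- One more option always flips the first coin and descends each tree to leaf $u+1\bmod k$. On each arrival at that leaf in layer $0$, it terminates with probability $1/\kappa$.

A lap plays each pair at most once, and the number of laps is geometric with mean $\kappa$. Hence Assumption 1 holds, $\tau_{\min}=\kappa mz\ge\tau$ and $D_{\mathcal O}\le k\kappa mz\le\kappa S^2$. The $B=k(A-1)\ge6$ labels are called *arms*.

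**Instances for Theorem 2.** Let $k$ be the largest power of two not exceeding $S/(4m)$. There are at most $2m(k+l)\le S$ states, and $B\ge3SA/(32m)$. In $M_\star$, the coin labelled $\star$ is biased in every layer.

Flips are at least $z$ steps apart, so $\rho^*\le(\frac12+\epsilon)l/z$. Option $\star$ attains this value, so the gain is preserved. Set $q=1$.

**Instances for Theorem 3.** Here $\kappa=1$. Let $k$ be the largest power of two not exceeding $S/4$. In every layer except layer $0$, replace the tree by a path of the same depth ending in a single fair coin, which all options use. There are at most $2k+3ml\le S$ states, and $B\ge3SA/32$. In $M_\star$, only coin $\star$ of layer $0$ is biased. Set $q=m$.

Option $\star$ has gain $\rho=(\frac12+\epsilon/m)l/z\ge\frac14$. We check that this is optimal when $\epsilon l\le\frac16$. Movement between roots is deterministic, so it suffices to compare simple cycles of roots. Subtract $\rho$ per step from the expected reward. Crossing layer $0$ then yields at most $\epsilon l$, crossing another layer yields at most $0$, and a shortcut yields $-\rho$. Every simple cycle with a shortcut therefore has negative total. The only other simple cycle is the full ring, whose total is at most $0$.

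### C.2 The regret

In both families, $\rho^*=(\frac12+\epsilon/q)l/z$. A *pull* of an arm is a flip of a coin with that label. The learners of the respective theorems make at most $n=\lceil T/(qz)\rceil$ pulls in $T$ steps. Choose
$$\epsilon=\tfrac16\sqrt{qB/n}.$$
The assumptions on $T$ give $\epsilon\le\frac16$ in Theorem 2 and $\epsilon l\le\frac16$ in Theorem 3.

Let $n_\star$ be the number of pulls of arm $\star$. All rewards come from flips, and there are at most $T/z+1$ flips. Hence
$$\mathbb E_\star\Delta(T)\ge T\rho^*-l\Big(\frac{T/z+1}2+\epsilon\,\mathbb E_\star n_\star\Big)\ge\epsilon l\,(n-\mathbb E_\star n_\star)-l.\tag{16}$$

Let $M_0$ have only fair coins. The observations under $M_0$ and $M_\star$ differ in law only at pulls of $\star$. Such a pull reveals the number $X$ of successes among $q$ coins, one of which is biased under $M_\star$. In Theorem 3, this holds because the end state and the holding time are deterministic.

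The likelihood ratio of $X$ is $1+Z$, where $Z=2\epsilon(2X/q-1)$. We have $\mathbb E_0Z=0$ and $|Z|\le\frac13$. The Kullback–Leibler divergence per pull is therefore
$$\mathbb E_0[-\ln(1+Z)]\le\mathbb E_0Z^2=4\epsilon^2/q .$$
The chain rule and Pinsker's inequality give
$$\mathbb E_\star n_\star\le\mathbb E_0n_\star+n\sqrt{2\epsilon^2\,\mathbb E_0n_\star/q}.$$
Averaging over arms and using $\sum_\star n_\star\le n$, we obtain
$$\frac1B\sum_\star\mathbb E_\star n_\star\le\frac nB+n\sqrt{\frac{2\epsilon^2n}{qB}}\le\frac n2 .$$
By (3), $S\ge88$, so $qBn\ge BT/z\ge6SA\ge24^2$. By (16), some arm $\star$ therefore satisfies
$$\mathbb E_\star\Delta(T)\ge\frac l{12}\sqrt{qBn}-l\ge\frac l{24}\sqrt{\frac{BT}z}\ge\frac1{24}\sqrt{\frac{lBT}2}.$$

Finally, $l\ge D/22$ and $1/m\ge\frac12\min\{1,\kappa l/\tau\}$. The bound $B\ge3SA/(32m)$ proves Theorem 2, and the bound $B\ge3SA/32$ proves Theorem 3. ∎
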